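# Theory of versatile estimation for quantum processes with limited coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Characterizing a quantum gate or sensor usually means estimating one number with a confidence interval. For quantum states and a fixed measurement, a nearly optimal interval can be computed by convex optimization. A process, however, can be used many times coherently, so the choice of experiment becomes part of the problem. We solve this problem up to universal constants. For every convex family of channels, linear figure of merit, number of uses, coherent depth and confidence level, the smallest possible error is given by a semidefinite program on a single copy of the channel. Its dual yields a nonadaptive protocol that no adaptive protocol beats by more than a constant factor. The intervals can be made valid on the whole family and optimally short on a chosen convex subfamily. The same theorem holds for Lindbladians. It shows that the standard precision bounds of metrology under Markovian noise are attainable, up to constants, at every finite time and without a preliminary estimate, and it extends them to unknown noise.

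## I. Introduction

Quantum computation and quantum sensing both depend on knowing what a device does. Often a single number is wanted, such as a gate fidelity, a calibration error or a field strength, while much else about the device is unknown. The number is useful only if it comes with an error bar that is valid for the amount of data actually collected.

For states, Seshadri *et al.* [1] obtained such error bars from the theory of Juditsky & Nemirovski [2]. Given any measurement scheme, they construct a nearly minimax optimal estimator. Its error is a *modulus of continuity*: half the largest change of the figure of merit between two states that the data can barely distinguish. They propose extending the method to channels through Choi states, and they ask for intervals that can shrink after the data are seen.

Passing to Choi states gives up the main advantage of a process. It can be applied repeatedly before anything is measured, which can reduce the error after $N$ uses from $1/\sqrt N$ to $1/N$. Quantum metrology describes this advantage through the Fisher information [3–8], but its attainability results are local and asymptotic. At finite $N$, the optimum can be written as a convex program of size exponential in $N$ [9], and there are computable lower bounds [10]. To our knowledge, no general matching protocol has been given.

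Here we determine the optimal error, up to constants that depend on nothing, for every convex model and linear figure of merit. We allow the experimenter to keep coherence over $M$ of the $N$ uses, for any $M$. The answer is again a modulus of continuity. It is defined by the two operators $\alpha$ and $\beta$ familiar from metrology, evaluated on *chords* of the model. For a confidence level $1-\delta$ and $\tau=\ln(1/\delta)/N$, the error is the largest change of the figure of merit along a chord with
$$
\|\alpha\|\lesssim\tau,\qquad \|\beta\|\lesssim\tau+\sqrt{\tau/M}.
$$

We state the theorem in section II A, illustrate it in section II B, and construct the estimator in section II C. Sections II D–II F give consequences for coherent depth, gates and sensors. Section III compares the results with earlier work. The proofs are completed in the appendices.

## II. Minimax method for quantum processes

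### A. Setting and main result

All Hilbert spaces are finite dimensional. A *model* consists of a compact convex set $\mathcal X$ in a finite-dimensional real vector space and an affine map $x\mapsto\mathcal N_x$ into quantum channels. We wish to estimate $g(x)$, where $g:\mathcal X\to\mathbb R$ is affine. Restrictions on the available preparations and measurements can be built into $\mathcal N_x$. For example, a list of settings is a channel with a classical input.

**Definition II.1.** An *$(N,M)$-protocol* is a finite sequence of shots. A shot prepares a state, uses the channel $m\le M$ times with arbitrary ancillas and intermediate operations, and ends with a measurement with finitely many outcomes. Only the outcome is kept. Each shot, including its value of $m$, may depend on earlier outcomes. The total number of uses never exceeds $N$.

The protocol returns a nonempty closed interval $\widehat I$. To allow data-dependent widths, we fix a nonempty compact convex set $\mathcal Y\subseteq\mathcal X$ of devices on which the interval should be short.

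**Definition II.2.** The *optimal risk* $\mathcal R_*$ is the infimum of all $\varepsilon$ for which some $(N,M)$-protocol satisfies
$$
\begin{aligned}
&\Pr\nolimits_x\big[g(x)\in\widehat I\,\big]\ge1-\delta &&\text{for all }x\in\mathcal X,\\
&\Pr\nolimits_y\big[\widehat I\subseteq[g(y)-\varepsilon,\,g(y)+\varepsilon]\big]\ge1-\delta &&\text{for all }y\in\mathcal Y.
\end{aligned}\tag{1}
$$

For $\mathcal Y=\mathcal X$, this lies between the minimax $\delta$-risk of point estimation and twice that risk. For smaller $\mathcal Y$, the interval stays valid even when the device lies outside $\mathcal Y$.

A *chord* is a pair $(x,y)\in\mathcal X\times\mathcal Y$. Put $\bar{\mathcal N}=(\mathcal N_x+\mathcal N_y)/2$ and $\Delta=(\mathcal N_x-\mathcal N_y)/2$. A *lift* of the chord is a pair of operators $V,D$, from the input to the output and an environment $E$, such that
$$
\bar{\mathcal N}(\rho)=\operatorname{Tr}_E V\rho V^\dagger,\qquad
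\Delta(\rho)=\operatorname{Tr}_E\big(D\rho V^\dagger+V\rho D^\dagger\big).\tag{2}
$$
We set
$$
\alpha=D^\dagger D,\qquad \beta=iV^\dagger D.
$$
The operator $\beta$ is Hermitian because $\Delta$ annihilates the trace. A chord is *feasible* for $(\tau,\theta)$ if it has a lift with $\alpha\pm2\theta\beta\le\tau\mathbb I$ for both signs. The *modulus* is
$$
\omega(\tau,\theta)=\max\big\{|g(x)-g(y)|:\ (x,y)\text{ is feasible}\big\}.\tag{3}
$$
It is the larger value of two semidefinite programs over $\mathcal X\times\mathcal Y$, whose size does not depend on $N$ or $M$ (Appendix A).

**Theorem II.1.** *Let $N,M\ge1$ and $\delta\in(0,1/4]$, and put*
$$
\tau=\frac{\ln(1/\delta)}{N},\qquad \theta=\min\{1,\sqrt{M\tau}\}.\tag{4}
$$
*Then, for every model, every $g$ and every $\mathcal Y$,*
$$
c_0\,\omega(\tau,\theta)\le\mathcal R_*\le C_0\,\omega(\tau,\theta),\tag{5}
$$
*where $c_0,C_0>0$ are universal constants. The upper bound holds with nonadaptive protocols.*

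*Proof.* The upper bound is proved in section II C and the lower bound in Appendix C. ∎

The proofs give $c_0=1/360$ and $C_0=2\times10^5$, which we have not tried to optimize. We write $\asymp$ for equality up to universal constants.

Since $\alpha\ge0$, feasibility implies
$$
\|\alpha\|\le\tau,\qquad \|\beta\|\le\frac{\tau}{2\theta}=\frac12\max\Big\{\tau,\sqrt{\tau/M}\Big\}.\tag{6}
$$
Conversely, these bounds with $\tau$ and $\tau/2\theta$ halved imply feasibility.

### B. Toy problem: 1-qubit rotation with dephasing

Let $\mathcal N_z$ multiply the off-diagonal entry of a qubit density matrix by $z$. Both the rotation $\arg z$ and the dephasing $1-|z|$ are unknown. We take $g(z)=\operatorname{Im}z$ and
$$
\mathcal X=\mathcal Y=\{z:\ |z|\le1,\ \operatorname{Re}z\ge1-\gamma\},\qquad 0<\gamma\le1.
$$
For $\tau\le1/4$, we show in Appendix E that
$$
\mathcal R_*\asymp\min\Big\{\sqrt\gamma,\ \ \sqrt{\gamma\tau}+\sqrt{\tau/M}+\tau\Big\}.\tag{7}
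$$
The first entry is the prior range of $g$. The three terms in the second come from dephasing, limited depth, and the Heisenberg limit.

Every model turns out to reduce to this toy problem, together with the estimation of one ordinary expectation value.

### C. The estimator

Let $|\Psi\rangle$ be a state of a control qubit, a reference system and the channel input. Let $O$ be an observable on the control, reference and output, and let $Z$ be the Pauli operator on the control. For a channel $\mathcal N$ with output $\sigma=(\mathrm{id}\otimes\mathcal N)(|\Psi\rangle\langle\Psi|)$, define
$$
\mu=\operatorname{Tr}(O\sigma),\qquad \nu=\operatorname{Tr}(Q\sigma),\qquad Q=(O+i\theta Z)^\dagger(O+i\theta Z).\tag{8}
$$
We write $\mu_x,\nu_x$ when $\mathcal N=\mathcal N_x$. The dual of Eq. (3) selects $\Psi$ and $O$.

**Proposition II.1.** *For every $\omega'>\omega(\tau,\theta)$, there are $\Psi$, $O$ and $\lambda\in[0,\omega'/\tau]$ such that, for all $x\in\mathcal X$ and $y\in\mathcal Y$,*
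$$
g(x)-\frac\lambda2(\mu_x-\nu_x)\le g(y)-\frac\lambda2(\mu_y+\nu_y)+\omega'-\lambda\tau.\tag{9}
$$

*Proof.* See Appendix A. ∎

Measuring $O$ directly would give an error governed by its variance, which can be far larger than $\nu$. Coherence removes the difference.

**Proposition II.2.** *Let $N\ge4$, $\delta\in(0,1/4]$, $\tau=\ln(1/\delta)/N$ and $\theta\in(0,1]$. For every $\Psi$ and $O$, there is a nonadaptive protocol with at most $N/2$ uses and depth at most $\max\{1,\theta^2/\tau\}$ whose output $\widehat\mu$ satisfies, for every channel,*
$$
\Pr\big[\,|\widehat\mu-\mu|\le\nu+C_0\tau\,\big]\ge1-\delta/2.\tag{10}
$$

*Proof.* See Appendix B. ∎

The protocol has two parts. The first measures a fixed observable after single uses of the channel. The second prepares GHZ-type states
$$
\big(|0\rangle|u\rangle^{\otimes m}+|1\rangle|v\rangle^{\otimes m}\big)/\sqrt2,\qquad m=1,2,4,\dots,\tag{11}
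$$
applies the channel to each factor, and measures each factor separately with a fixed POVM. The factors can be prepared and measured one at a time, so only the control qubit has to be stored between uses. No feedback or recovery operation is needed.

*Proof of the upper bound in Theorem II.1.* If $\tau\ge1/4$, every chord is feasible by Eq. (A3), and the fixed interval $g(\mathcal X)$ suffices. Otherwise $N\ge4$. Take $\Psi,O,\lambda$ from Proposition II.1 and run the protocol of Proposition II.2, whose depth is at most $M$. Set
$$
c=\max_{x\in\mathcal X}\Big[g(x)-\frac\lambda2(\mu_x-\nu_x)\Big],\qquad
\widehat U=c+\frac\lambda2(\widehat\mu+C_0\tau).
$$
Suppose that the event in Eq. (10) occurs. If the true parameter is $x\in\mathcal X$, then
$$
\widehat U\ge c+\frac\lambda2(\mu_x-\nu_x)\ge g(x).
$$
If it is $y\in\mathcal Y$, then Eq. (9) also gives
$$
\widehat U\le c+\frac\lambda2(\mu_y+\nu_y)+C_0\lambda\tau\le g(y)+\omega'+(C_0-1)\lambda\tau\le g(y)+C_0\omega'.
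$$
Applying the same construction to $-g$, with the remaining uses, gives a lower endpoint $\widehat L$. We return $[\widehat L,\widehat U]$, or $g(\mathcal X)$ if this is empty. By the union bound, Eq. (1) holds with $\varepsilon=C_0\omega'$. Let $\omega'\downarrow\omega(\tau,\theta)$. ∎

### D. Risk and the value of coherence

**Corollary II.1.1.** *The following hold in every model, up to universal constants.*

1. *The risk depends on $N$ and $\delta$ only through $N/\ln(1/\delta)$.*
2. *Depth beyond $N/\ln(1/\delta)$ does not reduce the risk.*
3. *Raising the depth from $M$ to $M'$ reduces the risk by a factor of at most $\sqrt{M'/M}$.*

*Proof.* The first two claims follow from Eq. (4). For $\theta'\ge\theta$, we have $\alpha\pm2\theta'\beta\le(\theta'/\theta)(\alpha\pm2\theta\beta)$. With Eq. (A2), this gives $\omega(\tau,\theta')\ge(\theta/\theta')\,\omega(\tau,\theta)$, which proves the third. ∎

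### E. Unitary target gates

Suppose that we assume nothing about a gate, but want a short interval when it works as intended. After undoing the target, we take $\mathcal X$ to be the set of all channels and $\mathcal Y=\{\mathrm{id}\}$. Writing $g$ also for its linear part, define
$$
g_0=\max_{\mathcal X}g-\min_{\mathcal X}g,\qquad g_1=\max_{H=H^\dagger,\ \|H\|\le1}g\big(-i[H,\cdot\,]\big).
$$

**Proposition II.3.** *For $\tau\le1/4$, in every dimension and for every $g$,*
$$
\mathcal R_*\asymp g_0\,\frac{\ln(1/\delta)}N+g_1\sqrt{\frac{\ln(1/\delta)}{NM}}.\tag{12}
$$

*Proof.* See Appendix E. ∎

With enough coherence, every linear property of an ideal gate can therefore be certified at the rate $1/N$ without any noise model. For the gate fidelity, $g_1=0$, so depth one suffices. Taking $\mathcal Y=\mathcal X$ instead gives the rate $1/\sqrt N$. The verification and estimation rates contrasted in Ref. [1] thus correspond to two choices of $\mathcal Y$ in one formula.

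### F. Sensing under unknown noise

Now let $x\mapsto\mathcal L_x$ be an affine map from $\mathcal X$ to Lindbladians. This covers the estimation of a Hamiltonian coefficient when the other coefficients and the dissipator are known only to lie in a convex set.

A shot consists of finitely many periods of evolution separated by instantaneous controls. The evolution time is at most $T_c$ per shot and at most $T$ in total. We define $\mathcal R_*$ by Eq. (1).

For a chord, put $\bar{\mathcal L}=(\mathcal L_x+\mathcal L_y)/2$ and $\Delta=(\mathcal L_x-\mathcal L_y)/2$. A lift is now a representation
$$
\begin{aligned}
\bar{\mathcal L}(\rho)&=G\rho+\rho G^\dagger+\sum_kL_k\rho L_k^\dagger,\\
\Delta(\rho)&=\dot G\rho+\rho\dot G^\dagger+\sum_k\big(\dot L_k\rho L_k^\dagger+L_k\rho\dot L_k^\dagger\big),
\end{aligned}\tag{13}
$$
with $\alpha=\sum_k\dot L_k^\dagger\dot L_k$ and $\beta=i(\dot G+\sum_kL_k^\dagger\dot L_k)$. The modulus is again given by Eq. (3).

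**Theorem II.2.** *For all $T,T_c>0$ and $\delta\in(0,1/4]$, Eq. (5) holds with $\tau=\ln(1/\delta)/T$ and $\theta=\min\{1,\sqrt{T_c\tau}\}$.*

*Proof.* See Appendix D. ∎

The constants do not depend on the dimension or on the norms of the generators. Consider, for instance, known noise, with $\mathcal L_x=\mathcal L_0-ix[H,\cdot\,]$, $g(x)=x$ and $\mathcal X=\mathcal Y=[-r,r]$. A chord of half-length $s$ has operators $(s^2\alpha_1,s\beta_1)$, where $(\alpha_1,\beta_1)$ ranges over the lifts with $\bar{\mathcal L}=\mathcal L_0$ and $\Delta=-i[H,\cdot\,]$. Hence
$$
\mathcal R_*\asymp\sup_{(\alpha_1,\beta_1)}\min\left\{r,\ \sqrt{\frac{\tau}{\|\alpha_1\|}},\ \frac{\tau+\sqrt{\tau/T_c}}{\|\beta_1\|}\right\}.\tag{14}
$$
These are the operators in the Fisher information bounds of Refs. [7, 8]. Equation (14) shows that they determine the attainable error at all times, with no penalty for a large prior range.

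For unknown noise, the theorem gives an exact criterion for Heisenberg scaling. Let $L_k$ be traceless jump operators of $\mathcal L_{x_0}$, for some $x_0$ in the relative interior of $\mathcal X$. Let $\mathcal S$ be the real vector space of maps
$$
\rho\mapsto\sum_k\big([F_k\rho,L_k^\dagger]+[L_k,\rho F_k^\dagger]\big)
$$
with arbitrary operators $F_k$.

**Corollary II.2.1.** *Let $\mathcal Y=\mathcal X$. If $g(x)=g(x')$ whenever $\mathcal L_x-\mathcal L_{x'}\in\mathcal S$, then $\mathcal R_*=O(\tau+\sqrt{\tau/T_c})$. Otherwise $\mathcal R_*=\Omega(\min\{1,\sqrt\tau\})$ for every $T_c$. Here the constants depend on the model and on $g$.*

*Proof.* See the end of Appendix D. ∎

## III. Comparison with other methods

### A. Minimax estimation with fixed measurements

Moduli of continuity for linear functionals over convex models go back to Donoho & Liu [11], and Juditsky & Nemirovski [2] proved finite-sample guarantees. We take the use of two sets $\mathcal Y\subseteq\mathcal X$ from Cai & Low [12]. The duality between a $\chi^2$ modulus and linear estimators was developed by Polyanskiy & Wu [13], and Proposition II.1 is a quantum counterpart of it.

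If the channel has no input and produces a classical outcome, the best lift has $\beta=0$ and $\alpha\asymp1-\sqrt{F_C}$, where $F_C$ is the classical fidelity between the two outcome distributions. Equation (3) then agrees, up to constants, with the risk formula of Ref. [1] for a single POVM. The constraint on $\beta$ has no classical analogue, and it accounts for the entire benefit of coherence.

### B. Fisher information bounds

The operators $\alpha$ and $\beta$ come from Refs. [3, 4]. Zhou & Jiang [5] attained the resulting bounds asymptotically, using error correction to reduce a known one-parameter family to a dephasing qubit. Our reduction to the toy problem follows that idea, but must work simultaneously for all channels in the model. The recursion in Lemma C.1 adapts that of Kurdziałek *et al.* [6] to complex parameters.

The criterion for Heisenberg scaling under known noise is due to Refs. [7, 8]. It has recently been extended, in terms of Fisher information, to nuisance parameters [14] and uncertain noise [15]. Corollary II.2.1 is a version that holds uniformly over a convex model. Theorem II.2 also gives the error at each finite time and confidence level.

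### C. Finite-sample bounds and phase estimation

Meyer *et al.* [9] formulate metrology in terms of confidence intervals, and Huang *et al.* [10] derive query lower bounds from pairs of channels. We use a whole chord and continue it analytically, which gives the sharp dependence on $\delta$. This resembles the polynomial arguments for small-error query complexity and phase estimation [16, 17].

The doubling schedule in Eq. (11) is standard in phase estimation [18, 19], and depth trade-offs of the form $1/\sqrt{NM}$ are familiar from amplitude estimation [20]. Theorem II.1 shows that these elementary experiments, with suitably chosen $u$, $v$ and measurements, are optimal up to constants for every convex model.

## IV. Concluding remarks and future research

For convex models of quantum processes, one function $\omega(\tau,\theta)$ describes the trade-off between the number of uses, the coherent depth, the confidence level and the error. It can be computed before any data are taken, and its dual specifies the experiment.

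Several limitations remain. The constants are far larger than those of Ref. [1], and reducing them is necessary for practical use. The semidefinite program is polynomial in the dimension, and therefore exponential in the number of qubits. The control qubit and the reference are assumed noiseless within a shot. Finally, the intervals are optimal on one set $\mathcal Y$ chosen in advance. We do not know the cost of adapting to many such sets at once.

## Appendix A: Minimax method: Duality

### 1. Semidefinite form

Let $|\Gamma\rangle=\sum_i|i\rangle|i\rangle$ on the reference and input. Write $|V\rangle=(\mathbb I\otimes V)|\Gamma\rangle$ and $J(\Phi)=(\mathrm{id}\otimes\Phi)(|\Gamma\rangle\langle\Gamma|)$.

A lift defines $A=\operatorname{Tr}_E|D\rangle\langle D|$ and $K=\operatorname{Tr}_E|D\rangle\langle V|$. Since $K+K^\dagger=J(\Delta)$, we can write $K=\frac12J(\Delta)-iB$ with $B$ Hermitian. Then $\operatorname{Tr}_{\rm out}A=\alpha^T$ and $\operatorname{Tr}_{\rm out}B=\beta^T$. A chord is therefore feasible if and only if there are Hermitian $A,B$ with
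$$
\begin{pmatrix}J(\bar{\mathcal N})&K^\dagger\\K&A\end{pmatrix}\ge0,\qquad
\operatorname{Tr}_{\rm out}(A\pm2\theta B)\le\tau\mathbb I,\tag{A1}
$$
where $K=\frac12J(\Delta)-iB$. For the converse direction, purify the block matrix as $|0\rangle|V\rangle+|1\rangle|D\rangle$.

The solutions $(x,y,A,B)$ form a compact convex set, because $\operatorname{Tr}A$ is bounded and positivity then bounds $K$. Mixing a solution with $(y,y,0,0)$ shows that
$$
\omega(\kappa\tau,\theta)\ge\kappa\,\omega(\tau,\theta),\qquad 0\le\kappa\le1.\tag{A2}
$$

If $V_x,V_y$ are Stinespring isometries of the endpoints, every chord has the lift
$$
V=\frac{V_x\oplus V_y}{\sqrt2},\qquad D=\frac{V_x\oplus(-V_y)}{\sqrt8},\qquad \alpha=\frac{\mathbb I}4,\qquad\beta=0.\tag{A3}
$$
Here and below, $\oplus$ between such operators refers to a direct sum of environments.

### 2. Proof of Proposition II.1

Maximize $g(x)-g(y)$ subject to Eq. (A1), with $J(\bar{\mathcal N})$ replaced by $J(\bar{\mathcal N})+\eta\mathbb I$. By compactness, the value is at most $\omega'$ for small $\eta>0$.

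The matrix inequalities hold strictly when $x=y$, $B=0$ and $A$ is a small positive multiple of $\mathbb I$. Lagrange duality under Slater's condition gives multipliers $P_\pm\ge0$ and
$$
\Lambda=\begin{pmatrix}\Lambda_1&-\Lambda_2^\dagger\\-\Lambda_2&\Lambda_3\end{pmatrix}\ge0.
$$
Write $\Lambda_2=\Lambda'+i\Lambda''$ with $\Lambda',\Lambda''$ Hermitian, and put $\lambda=\operatorname{Tr}(P_++P_-)$. After dropping $\eta\operatorname{Tr}\Lambda_1\ge0$, the bound on the Lagrangian reads
$$
\begin{aligned}
&g(x)-g(y)+\lambda\tau+\operatorname{Tr}\Lambda_1J(\bar{\mathcal N})-\operatorname{Tr}\Lambda'J(\Delta)\\
&\quad+\operatorname{Tr}\big[\Lambda_3-(P_++P_-)\otimes\mathbb I\big]A
+2\operatorname{Tr}\big[\Lambda''-\theta(P_+-P_-)\otimes\mathbb I\big]B\ \le\ \omega'.
\end{aligned}\tag{A4}
$$
This holds for all chords and all Hermitian $A,B$, so both square brackets vanish.

If $\lambda=0$, then $\Lambda_3=0$, hence $\Lambda_2=0$, and Eq. (9) holds for any $\Psi$ and $O$. Suppose that $\lambda>0$. Define
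$$
\Xi=\lambda^{-1/2}\big(|0\rangle\otimes\sqrt{P_+}+|1\rangle\otimes\sqrt{P_-}\big),
$$
which maps the reference to the control and reference. We suppress identities on other factors. The vector $|\Psi\rangle=\Xi|\Gamma\rangle$ is normalized, its output under $\mathcal N_x$ is $\Xi J(\mathcal N_x)\Xi^\dagger$, and
$$
\lambda\,\Xi^\dagger\Xi=\Lambda_3,\qquad \lambda\theta\,\Xi^\dagger Z\Xi=\Lambda''.
$$

Let $+$ denote the pseudoinverse. Positivity of $\Lambda$ implies that the range of $\Lambda_2$ lies in that of $\Lambda_3$, and that $\Lambda_1\ge\Lambda_2^\dagger\Lambda_3^+\Lambda_2$. The range of $\Lambda''$ also lies in that of $\Lambda_3$, and hence so does the range of $\Lambda'$.

Let $\Pi=\lambda\,\Xi\Lambda_3^+\Xi^\dagger$ be the projector onto the range of $\Xi$. Define the Hermitian operators
$$
O_0=\lambda^{-1}(\Xi^+)^\dagger\Lambda'\,\Xi^+,\qquad O=O_0+i\theta[\Pi,Z].
$$
Then $\lambda\,\Xi^\dagger O\Xi=\Lambda'$, so $\lambda\,\Xi^\dagger(O+i\theta Z)\Xi=\Lambda_2$. Moreover,
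$$
(O+i\theta Z)\Xi=(O_0+i\theta\Pi Z)\Xi
$$
takes values in the range of $\Pi$. Inserting $\Pi$ between the two factors of $Q$ gives
$$
\lambda\,\Xi^\dagger Q\,\Xi=\Lambda_2^\dagger\Lambda_3^+\Lambda_2\le\Lambda_1.\tag{A5}
$$
Consequently,
$$
\operatorname{Tr}\Lambda_1J(\bar{\mathcal N})\ge\frac\lambda2(\nu_x+\nu_y),\qquad
\operatorname{Tr}\Lambda'J(\Delta)=\frac\lambda2(\mu_x-\mu_y),
$$
and Eq. (A4) yields Eq. (9). Setting $x=y$ there gives $\lambda\tau\le\omega'$. ∎

## Appendix B: Minimax method: The protocol

We first split $\mu$ into an expectation value with a small second moment and a phase that can be amplified.

**Lemma B.1.** *Given $\Psi$, $O$ and $\theta>0$, there are an observable $O'$, unit vectors $u,v$ on the reference and input, and a contraction $\widetilde W$ on the reference and output with the following property. For every channel $\mathcal N$, the number $z=\operatorname{Tr}[\widetilde W(\mathrm{id}\otimes\mathcal N)(|u\rangle\langle v|)]$ satisfies $|z|\le1$ and*
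$$
\mu=\operatorname{Tr}(O'\sigma)-\theta\operatorname{Im}z,\qquad
\operatorname{Tr}(O'^2\sigma)\le6\nu,\qquad
\theta^2(1-\operatorname{Re}z)\le\nu.\tag{B1}
$$

*Proof.* Let $\Pi_0,\Pi_1$ project the control onto $|0\rangle,|1\rangle$. Define
$$
W=-(O+i\theta)(O-i\theta)^{-1},\qquad S=-i(\Pi_1W\Pi_0-\Pi_0W^\dagger\Pi_1),\qquad O'=O+\theta S.
$$
The Cayley transform $W$ is unitary. Write $|\Psi\rangle=\sqrt p\,|0\rangle|u\rangle+\sqrt{1-p}\,|1\rangle|v\rangle$, and put $\widetilde W=2\sqrt{p(1-p)}\,\langle1|W|0\rangle$.

Let $\xi$ purify $\sigma$, and put $\xi_b=\Pi_b\xi$. Then $z=2\langle\xi_1|W|\xi_0\rangle$, so $|z|\le1$ and $\operatorname{Tr}(S\sigma)=\operatorname{Im}z$. This proves the first claim.

For $e=\xi_1-W\xi_0$, we have $\|e\|^2=1-\operatorname{Re}z$ and
$$
(O+i\theta Z)\xi=(O+i\theta)\xi_0+(O-i\theta)\xi_1=(O-i\theta)e.
$$
Hence $\nu\ge\theta^2\|e\|^2$, which is the third claim.

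Finally, substituting $W\xi_0=\xi_1-e$ and $W^\dagger\xi_1=\xi_0+W^\dagger e$ gives
$$
(S-iZ)\xi=i\Pi_1e+i\Pi_0W^\dagger e,
$$
which has norm at most $\sqrt2\,\|e\|$. Since $O'\xi=(O+i\theta Z)\xi+\theta(S-iZ)\xi$, we obtain $\|O'\xi\|^2\le(1+\sqrt2)^2\nu\le6\nu$. ∎

The next lemma recovers $z$ from its powers when the damping $|z|$ is unknown.

**Lemma B.2.** *Let $|z|,|z'|\le1$ and $\epsilon\le1/18$. If $|z^{2^j}-z'^{\,2^j}|\le\epsilon$ for $j=0,\dots,k$, then*
$$
|z-z'|\le9\epsilon\max\{2^{-k-2},\,1-|z|\}.
$$

*Proof.* If $1-|z|>1/2$, the case $j=0$ suffices. Otherwise, let $n\le k$ be the largest integer with $2^n(1-|z|)\le1/2$. Then $2^{-n}\le\max\{2^{-k},4(1-|z|)\}$, and $|z|^{2^j}\ge1/2$ for $j\le n$.

The ratio $r=z'/z$ satisfies $|r^{2^j}-1|\le2\epsilon$ for $j\le n$. These powers have positive real part, so their principal logarithms double at each step. Thus $|\operatorname{Log}r|\le-2^{-n}\ln(1-2\epsilon)$, and
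$$
|z-z'|\le|r-1|\le(1-2\epsilon)^{-2^{-n}}-1\le2^{-n}\frac{2\epsilon}{1-2\epsilon}\le\frac94\,\epsilon\,2^{-n}.\qquad∎
$$

*Proof of Proposition II.2.* Put $\ell=\ln(1/\delta)\ge2\ln2$ and $C_1=7\times10^5$.

*Single-use measurements.* Catoni's function [21], $\phi(t)=\operatorname{sgn}(t)\ln(1+|t|+t^2/2)$, satisfies $e^{\pm\phi(t)}\le1\pm t+t^2/2$. Take $n=\lfloor N/4\rfloor\ge N/8$ independent outcomes $o_i$ of an observable, and form
$$
\widehat o=\frac6n\sum_i\phi(o_i/6).
$$
Markov's inequality applied to $e^{\pm n\widehat o/6}$ shows that, with probability at least $1-\delta/4$,
$$
|\widehat o-\mathbb Eo|\le\frac{\mathbb Eo^2}{12}+\frac{6\ln(8/\delta)}n\le\frac{\mathbb Eo^2}{12}+120\tau.\tag{B2}
$$

If $\theta^2<C_1\tau$, we apply this to $O$. Since $\operatorname{Tr}(O^2\sigma)\le2\nu+2\theta^2$, Eq. (10) follows. Otherwise, we apply it to $O'$, and estimate $\operatorname{Tr}(O'\sigma)$ to within $\nu/2+120\tau$. It remains to estimate $z$ in this second case.

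*Coherent measurements.* A square matrix of norm at most one is the average of two unitaries. Their spectral decompositions give a POVM $\{E_a\}$ and phases $\varphi_a$ with $\widetilde W=\sum_ae^{i\varphi_a}E_a$.

Prepare the state (11), apply the channel to each factor, and measure this POVM on each. Measure the control in the $X$ or $Y$ basis with equal probability. Let $\chi$ be the outcome $\pm1$ in the first case, and $-i$ times the outcome in the second. Since $X-iY=2|1\rangle\langle0|$, the variable
$$
w=2\chi\prod_{t=1}^me^{i\varphi_{a_t}}
$$
has modulus $2$ and mean $z^m$. By Hoeffding's inequality for the real and imaginary parts, the average of $n'$ repetitions is farther than $s$ from $z^m$ with probability at most $4e^{-n's^2/16}$.

Let $k\ge0$ be the largest integer with $2^k\le\theta^2/(C_1\tau)$. For $j=0,\dots,k$, take $m=2^j$, put $\delta_j=2^{j-k}\delta/8$, and use
$$
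n_j=\big\lceil16\cdot36^2\,\theta^{-2}\ln(4/\delta_j)\big\rceil
$$
repetitions. With probability at least $1-\delta/4$, every average $\bar w_j$ lies within $\theta/36$ of $z^{2^j}$. Since $\ln(4/\delta_j)\le\ell(7+k-j)/2$, the number of uses is
$$
\sum_j2^jn_j\le2^k\big(8\cdot16\cdot36^2\,\ell/\theta^2+2\big)\le\frac{C_1\ell\,2^k}{4\theta^2}\le\frac N4.
$$

Let $\widehat z$ be any point of the closed unit disc with $|\widehat z^{\,2^j}-\bar w_j|\le\theta/36$ for all $j$, or zero if there is none. On the event above, Lemma B.2 with $\epsilon=\theta/18$ and Eq. (B1) give
$$
\theta|\widehat z-z|\le\frac{\theta^2}2(1-|z|)+\frac{\theta^2}8\,2^{-k}\le\frac\nu2+\frac{C_1\tau}4.
$$
Therefore $\widehat\mu=\widehat o-\theta\operatorname{Im}\widehat z$ satisfies Eq. (10), because $C_1/4+120\le C_0$. ∎

## Appendix C: Minimax method: Lower bound

Let $V$ be an isometry and let $D$ be such that $\beta=iV^\dagger D$ is Hermitian. Define $\bar{\mathcal N}$ and $\Delta$ by Eq. (2). Substituting $\bar{\mathcal N}+\zeta\Delta$ for the channel in a protocol turns the probability of any event into a polynomial $f(\zeta)$, which we study for complex $\zeta$.

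**Lemma C.1.** *Put $p=2|\zeta|^2\|\alpha\|$ and $q=2|\operatorname{Im}\zeta|\,\|\beta\|$. For every $(N,M)$-protocol and every event,*
$$
|f(\zeta)|\le\exp\big(N\min\{p+q,\ 2p+2Mq^2\}\big).\tag{C1}
$$

*Proof.* Define
$$
V_L=(V+\zeta D)\oplus\zeta D,\qquad V_R=(V+\bar\zeta D)\oplus(-\bar\zeta D).
$$
Then $(\bar{\mathcal N}+\zeta\Delta)(\rho)=\operatorname{Tr}_EV_L\rho V_R^\dagger$ and $V_R^\dagger V_L=\mathbb I$, while
$$
V_L^\dagger V_L=\mathbb I+2|\zeta|^2\alpha+2(\operatorname{Im}\zeta)\beta,\qquad
V_R^\dagger V_R=\mathbb I+2|\zeta|^2\alpha-2(\operatorname{Im}\zeta)\beta.
$$

Consider a shot with $m\le M$ uses. Purify its initial state and dilate its intermediate operations to isometries. Let $l_t$ and $r_t$ be the vectors after $t$ uses and the following operation, when the channel is replaced by $V_L$ and $V_R$ respectively. Then $\langle r_t|l_t\rangle=1$.

With $s_t=(\|l_t\|^2+\|r_t\|^2)/2$, we have $\|l_t\pm r_t\|^2=2(s_t\pm1)$. It follows that
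$$
\big|\langle l_t|\beta|l_t\rangle-\langle r_t|\beta|r_t\rangle\big|
=\big|\operatorname{Re}\langle l_t-r_t|\beta|l_t+r_t\rangle\big|
\le2\|\beta\|\sqrt{s_t^2-1}.
$$
Thus $s_0=1$ and $s_{t+1}\le(1+p)s_t+q\sqrt{s_t^2-1}$. For $h_t=\ln s_t$, this gives
$$
h_{t+1}\le h_t+p+q\min\{1,\sqrt{2h_t}\}.
$$

Let $h=\max_{t\le m}h_t$. Summing gives both $h\le m(p+q)$ and
$$
h\le mp+mq\sqrt{2h}\le mp+m^2q^2+h/2.
$$
Hence $h\le m\kappa$, where $\kappa$ is the minimum in Eq. (C1).

For the final POVM $\{E_a\}$ of the shot, the Cauchy–Schwarz inequality gives
$$
\sum_a|\langle r_m|E_a|l_m\rangle|\le\|l_m\|\|r_m\|\le s_m\le e^{m\kappa}.
$$
The weight of a full transcript is the product of the weights of its shots. By backward induction over the protocol tree, the absolute weights of all transcripts sum to at most $e^{N\kappa}$. ∎

*Proof of the lower bound in Theorem II.1.* Write $\omega=\omega(\tau,\theta)$ and $a=\tau/18$. By Eq. (A2), there is a chord $(x,y)$ with $|g(x)-g(y)|\ge\omega/18$ and a lift with $\|\alpha\|\le a$ and $\|\beta\|\le a/(2\theta)$.

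On the disc $|\zeta+1|\le1$, we have $p\le8a$ and $q\le a/\theta$. If $\theta=1$, then $p+q\le9a$. Otherwise $\theta^2=M\tau$, and
$$
2p+2Mq^2\le16a+2a^2/\tau\le18a.
$$
In both cases, Lemma C.1 gives $|f|\le e^{N\tau}=1/\delta$ on this disc.

Suppose that a protocol satisfies Eq. (1) with $\varepsilon<\omega/360$. Take the event $\widehat I\subseteq[g(y)-\varepsilon,g(y)+\varepsilon]$, and put $F(t)=f(-1+t)$. Then $F(0)\ge1-\delta$.

For real $t\in[0,1]$, the channel is that of the point $y+t(x-y)/2\in\mathcal X$, where $g$ differs from $g(y)$ by at least $t\omega/36$. For $t\ge1/10$, the event therefore implies that $\widehat I$ misses the true value. Hence $|F|\le\delta$ on $[1/10,1]$.

We finish with the classical two-constants argument. The function $k(t)=4t/(1+t)^2$ maps the unit disc conformally onto $\mathbb C\setminus[1,\infty)$. So
$$
\psi(w)=k^{-1}\big(k(1/10)\,k(w)\big)
$$
maps the disc onto the disc slit along $[1/10,1]$. It fixes $0$ and extends continuously to the boundary. Since $k(e^{i\varphi})=1/\cos^2(\varphi/2)$, the fraction of the unit circle mapped to the slit is
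$$
\frac2\pi\arccos\sqrt{k(1/10)}=\frac2\pi\arcsin\frac9{11}>0.61.
$$
The mean value inequality for the subharmonic function $\ln|F\circ\psi|$ now gives
$$
\frac34\le F(0)\le\delta^{0.61}\,\delta^{-0.39}\le4^{-0.22}<0.74,
$$
a contradiction. ∎

## Appendix D: Continuous time

*Proof of Theorem II.2.*

*Semidefinite form.* A lift (13) defines
$$
K=|\dot G\rangle\langle\Gamma|+\sum_k|\dot L_k\rangle\langle L_k|,\qquad A=\sum_k|\dot L_k\rangle\langle\dot L_k|.
$$
Feasibility then implies Eq. (A1) with two changes. The matrix $J(\bar{\mathcal N})$ becomes $J(\bar{\mathcal L})$, and positivity of the block matrix is required only on vectors whose first component lies in $\Gamma^\perp$.

Conversely, a Gram decomposition on this subspace gives traceless $L_k$ and operators $\dot L_k$. The Hermitian matrix $J(\bar{\mathcal L})-\sum_k|L_k\rangle\langle L_k|$ has zero compression to $\Gamma^\perp$, so it equals $|G\rangle\langle\Gamma|+|\Gamma\rangle\langle G|$ for some $G$. Likewise, $K-\sum_k|\dot L_k\rangle\langle L_k|$ annihilates $\Gamma^\perp$ and defines $\dot G$. In particular, the jump operators of a feasible lift may be taken traceless.

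The solution set is again compact and convex. Positivity bounds every component of $B$ except $\langle\Gamma|B|\Gamma\rangle$, and the bound on $\operatorname{Tr}B$ controls that one. Equation (A2) holds as before.

*Upper bound.* Repeat the proof of Proposition II.1, defining $\mu_x,\nu_x$ by Eq. (8) with $\sigma$ replaced by $(\mathrm{id}\otimes\mathcal L_x)(|\Psi\rangle\langle\Psi|)$. The multiplier $\Lambda_1$ is now supported on $\Gamma^\perp$. By Eq. (A5), so is $\Xi^\dagger Q\Xi$. Since $J(\mathcal L_x)$ is positive on $\Gamma^\perp$, we again obtain Eq. (9), $\nu_x\ge0$ and $\lambda\tau\le\omega'$.

If $\lambda=0$, no data are needed. Otherwise, the support condition gives $(O+i\theta Z)|\Psi\rangle=0$, and hence $\langle\Psi|O|\Psi\rangle=0$. For the channel $e^{h\mathcal L_x}$, the quantities in Eq. (8) are therefore $h\mu_x+O(h^2)$ and $h\nu_x+O(h^2)$, uniformly in $x$.

Apply Proposition II.2 to this channel with $h=T/N$ and large $N$. Each shot evolves for a time of at most $\max\{h,\theta^2/\tau\}\le T_c$. With probability at least $1-\delta/2$,
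$$
|\widehat\mu/h-\mu_x|\le\nu_x+C_0\tau+O(h).
$$
The argument of section II C gives $\mathcal R_*\le C_0\omega'+O(h)$. Let $h\to0$, and then $\omega'\downarrow\omega$.

*Lower bound.* Given a lift, put
$$
V_h=(\mathbb I+hG)\oplus\bigoplus_k\sqrt h\,L_k,\qquad D_h=h\dot G\oplus\bigoplus_k\sqrt h\,\dot L_k.
$$
Trace annihilation gives $V_h^\dagger V_h=\mathbb I+O(h^2)$ and $V_h^\dagger D_h+D_h^\dagger V_h=O(h^2)$. The corrected operators
$$
V=V_h(V_h^\dagger V_h)^{-1/2},\qquad D=D_h-\tfrac12V(V^\dagger D_h+D_h^\dagger V)
$$
differ from $V_h,D_h$ by $O(h^2)$ and satisfy the hypotheses of Lemma C.1. They have $D^\dagger D=h\alpha+O(h^2)$ and $iV^\dagger D=h\beta+O(h^2)$. The associated map at $\zeta$ is $e^{h(\bar{\mathcal L}+\zeta\Delta)}+O(h^2)$.

In a given protocol, replace each evolution of duration $t$ by $\lfloor t/h\rfloor$ uses of this map, and let $h\to0$. The entire function $f$ giving the probability of an event then obeys Eq. (C1), with $(N,M)$ replaced by $(T,T_c)$. The rest of Appendix C applies unchanged. ∎

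*Proof of Corollary II.2.1.* Substituting $\dot G=-i\beta-\sum_kL_k^\dagger\dot L_k$ into Eq. (13) gives
$$
\Delta(\rho)=-i[\beta,\rho]+\sum_k\big([\dot L_k\rho,L_k^\dagger]+[L_k,\rho\dot L_k^\dagger]\big).\tag{D1}
$$
Every point of $\mathcal X$ occurs with positive weight in a convex decomposition of $x_0$. By positivity on $\Gamma^\perp$, its traceless jump operators lie in the span of those of $x_0$. The sum in Eq. (D1) therefore belongs to $\mathcal S$.

Under the stated condition, $g(x)-g(y)$ is a linear function of $\Delta$ modulo $\mathcal S$. For a feasible chord, it is thus $O(\|\beta\|)$, and Eq. (6) proves the first claim.

Otherwise, choose $x,x'$ violating the condition. For small $s$, the chord with endpoints $x_0\pm s(x-x')$ lies in $\mathcal X$. By Eq. (D1), it has a lift with $\beta=0$ and $\alpha=O(s^2)$. Taking $s$ to be a small multiple of $\min\{1,\sqrt\tau\}$ proves the second claim. ∎

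## Appendix E: Evaluation of the examples

Throughout, $\tau\le1/4$, so $\theta^2\ge\tau$. A chord between unitaries $U,U'$ has the lift
$$
V=\tfrac12(U+U')\oplus\tfrac12(U-U'),\qquad D=\tfrac12(U-U')\oplus0.\tag{E1}
$$
It is feasible if $\|U-U'\|\le\tau/(2\theta)$, since then $\|\alpha\|\le\tau/16$ and $2\theta\|\beta\|\le\tau/2$.

*Proof of Eq. (7).* Let $\varphi_0=\arccos(1-\gamma)$, so that $\sqrt\gamma\le\sin\varphi_0\le\sqrt{2\gamma}$. Contract the chord between $e^{\pm i\varphi_0}$ about its midpoint by the factor $2\sqrt\tau$. It becomes feasible by Eq. (A3), so $\omega\ge4\sqrt{\gamma\tau}$. Equation (E1) also gives $\omega\ge2\sin\min\{\varphi_0,\tau/(2\theta)\}$.

For the upper bound, expanding $\|D\Psi-(O+i\theta Z)V\Psi\|^2\ge0$ shows that every feasible chord satisfies
$$
\mu_x-\mu_y\le2\tau+\nu_x+\nu_y.
$$
The same holds with any $\theta'\le\theta$ in place of $\theta$. Take $|\Psi\rangle=(|00\rangle+|11\rangle)/\sqrt2$ on the control and input. Let $O$ be $\theta'$ times the Pauli $Y$ operator on the span of $|00\rangle,|11\rangle$. Then
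$$
\mu=-\theta'\operatorname{Im}z,\qquad \nu=2\theta'^2(1-\operatorname{Re}z),
$$
so $\omega\le2\tau/\theta'+4\theta'\gamma$. Choosing $\theta'=\min\{\theta,\sqrt{\tau/\gamma}\}$ gives $\omega\le2\tau/\theta+6\sqrt{\gamma\tau}$. Finally, $\omega\le2\sin\varphi_0$. ∎

*Proof of Proposition II.3.* A Hermiticity-preserving, trace-annihilating map $\Phi$ satisfies [22]
$$
\tfrac12\|\Phi\|_\diamond=\min\big\{\|\operatorname{Tr}_{\rm out}P\|:\ P\ge0,\ P\ge J(\Phi)\big\}.
$$
Enlarging $P$ until its partial trace is proportional to $\mathbb I$ writes $\Phi$ as $\frac12\|\Phi\|_\diamond$ times a difference of channels. Hence $|g(\Phi)|\le g_0\|\Phi\|_\diamond/2$, and in particular $g_1\le g_0$.

For the lower bound, Eqs. (A2) and (A3) give $\omega\ge2g_0\tau$. Next, use Eq. (E1) with $U=e^{-isH}$, $U'=\mathbb I$ and $s=\tau/(2\theta)$, where $H$ attains $g_1$. Taylor's theorem gives
$$
\omega\ge sg_1-s^2g_0\ge sg_1-g_0\tau/4.
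$$
Together, these bounds show that $\omega$ is at least a universal multiple of $g_0\tau+g_1\tau/\theta$.

For the upper bound, take a feasible lift. Since $\bar{\mathcal N}-\Delta=\mathrm{id}$, the operators $V-D$ and $\mathbb I\oplus D$ dilate the same completely positive map. After enlarging the environment, uniqueness of dilations gives
$$
V-D=\mathbb I\otimes|e\rangle+D',
$$
where $e$ is a unit vector, $\langle e|D'=0$ and $\|D'\|=\|D\|$.

Put $\widetilde D=D+D'$ and $D_0=\langle e|D$. Then $V=\mathbb I\otimes|e\rangle+\widetilde D$ with $\|\widetilde D\|\le2\sqrt\tau$, and
$$
\Delta(\rho)=D_0\rho+\rho D_0^\dagger+\operatorname{Tr}_E\widetilde D\rho\widetilde D^\dagger,\qquad
-i\beta=V^\dagger D=D_0+\widetilde D^\dagger D.
$$
It follows that $\|\Delta+i[\beta,\cdot\,]\|_\diamond\le8\tau$. Therefore
$$
|g(x)-g(\mathrm{id})|=2|g(\Delta)|\le8g_0\tau+g_1\tau/\theta.
$$
Since $\tau/\theta=\max\{\tau,\sqrt{\tau/M}\}$ and $g_1\le g_0$, Theorem II.1 gives Eq. (12). ∎
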